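# Voronoï tessellations, corrected quantizers and numerical integration of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pagès approximates an integral $\int_C f\,d\mu$ by weighting each of $n$ nodes with the mass of its Voronoï cell. With optimal quantizers as nodes, the error on $C^\alpha$ is $O(n^{-\alpha/d})$ for $\alpha\le 2$, and additional smoothness does not improve the order. We remove this barrier when $C\subset\mathbb R^d$ is a convex body and $\mu$ has a positive Lipschitz density $g$. Take any optimal quadratic quantizer of the density proportional to $g^{(d+2)/(2d+2)}$. After at most $\varepsilon n$ of its points have been moved, the same formula has the optimal order $n^{-\alpha/d}$ for all $\alpha>0$ at once. On boxes and smooth convex bodies, this is the only positive Lipschitz density whose asymptotically optimal quantizers can exceed order two. The nodes are obtained from a fixed point theorem, and the constants are not explicit.

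## 1 Introduction, definitions and notations

A rule for computing multiple integrals should become more accurate as the integrand becomes smoother. We study to what extent the rule attached to a Voronoï tessellation can do so.

Two families of methods are relevant. The first samples the integrand at random. Its basic rate $n^{-1/2}$ ignores smoothness, although Voronoï cells can be used to improve it to $n^{-1/2-\alpha/d}$ in mean square for Hölder exponents $\alpha\le1$ [9].

The second chooses nodes and weights in advance. The best possible order on $C^\alpha$ is then $n^{-\alpha/d}$ [1]. When the weights are free, this order is classical, and for Lebesgue measure on a convex domain all well spread nodes achieve it [8]. Constraints on the weights make the problem harder. Equal weights on the sphere were treated by Bondarenko, Radchenko and Viazovska [2], and prescribed weights on manifolds in [3]. In the method of Pagès [11], [12] the constraint is geometric: the weights are determined by the nodes.

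Our setting is the following.

- $C\subset\mathbb R^d$, $d\ge1$, is convex and compact, with nonempty interior.
- $\mu=g\,d\omega$ is a probability measure on $C$. Except in Proposition 3, $g$ is Lipschitz and $\min_C g>0$.
- For $x\in C^n$, the sets $C_i(x)$ are the Voronoï cells in $C$. As in [11], components may be repeated, and a repetition has an empty cell.
- For $\alpha>0$ and $p=\lceil\alpha\rceil-1$, the class $C^\alpha$ consists of the continuous functions on $C$ whose $p$-th derivative in the interior has a finite Hölder ratio $[f]_\alpha$ of exponent $\alpha-p$. In particular, $\alpha=1$ means Lipschitz.

The integration error and the potentials of a probability density $\gamma$ are

$$R_x(f)=\sum_{i=1}^n\mu(C_i(x))f(x_i)-\int_Cf\,d\mu,\qquad E_n^{\alpha,\gamma}(x)=\int_C\min_i|x_i-\omega|^\alpha\gamma(\omega)\,d\omega .\tag{1}$$

A sequence $x^{(n)}\in C^n$ is *asymptotically optimal* for $\gamma$ if $E_n^{2,\gamma}(x^{(n)})\sim\min E_n^{2,\gamma}$.

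The main theorem of [11] states that

$$|R_{x^*}(f)|\le[f]_\alpha\,E_n^{\alpha,g}(x^*),\qquad \alpha\le2,\tag{2}$$

where $x^*$ minimizes $E_n^{\alpha,g}$ if $\alpha\le1$, and $E_n^{2,g}$ otherwise. It holds more generally for measures that vanish on hyperplanes.

Later work gave the sharp asymptotics of the potentials [5], [7] and extended (2) to integrands of fast growth [6]. Lemaire, Montes and Pagès [10] went beyond order two by Richardson–Romberg extrapolation. In dimension one, a signed combination of two formulas has error $O(n^{-(2+\beta)})$ with $\beta<1$, and they obtain a corresponding expansion for product grids.

We ask whether formula (1) itself, with its own positive weights, can reach every order. To our knowledge, this was not known.

## 2 Numerical integration at every order: the main result

Let $\tilde g$ be the probability density on $C$ proportional to

$$g^{\frac{d+2}{2d+2}}.$$

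**Theorem 1.** *Let $\varepsilon\in(0,1)$. There are numbers $K_\alpha$ and $n_\alpha$, for $\alpha>0$, depending only on $C,g,\varepsilon,\alpha$, with the following property. For every $n$ and every $x^*\in\operatorname{argmin}E_n^{2,\tilde g}$, there is $x\in C^n$ such that:*

*(i) $x_i=x_i^*$ for all but at most $\varepsilon n$ indices, and $E_n^{2,\tilde g}(x)\le(1+\varepsilon)E_n^{2,\tilde g}(x^*)$;*

*(ii) for every $\alpha>0$ with $n\ge n_\alpha$ and every $f\in C^\alpha$,*

$$\Big|\sum_{i=1}^n\mu(C_i(x))f(x_i)-\int_Cf\,d\mu\Big|\le K_\alpha[f]_\alpha\,n^{-\alpha/d}.\tag{3}$$

The tuple $x$ does not depend on $\alpha$. In particular, it integrates exactly all polynomials up to a degree that tends to infinity with $n$. A volume estimate gives $\min E_n^{\alpha,g}\ge c_\alpha n^{-\alpha/d}$, so (3) is inequality (2), up to a constant, on the whole Hölder scale.

No choice of $n$ nodes and weights gives a better order. The argument is that of [1]. Among $2n$ disjoint cubes of side $cn^{-1/d}$ in $C$, at least $n$ contain no node, and one places on each of them a bump of height $c_\alpha n^{-\alpha/d}$.

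The weights in (3) are computed with $g$, while the nodes come from $\tilde g$. This change of density is forced.

**Theorem 2.** *(a) Some asymptotically optimal sequence for $\tilde g$ satisfies $R_{x^{(n)}}(f)=O(n^{-k})$ for every $k$ and every $f\in C^\infty(C)$.*

*(b) Assume that $C$ is a box or has a $C^\infty$ boundary, and let $\gamma$ be a positive Lipschitz probability density on $C$. If an asymptotically optimal sequence for $\gamma$ satisfies $R_{x^{(n)}}(f)=o(n^{-2/d})$ for every $f\in C^\infty(C)$, then $\gamma=\tilde g$.*

Our assumption on $\mu$ is stronger than that of [11]. The next example shows that some restriction is necessary.

**Proposition 3.** *Let $C=[0,1]$, $g(\omega)=2\omega$ and $\alpha=30$. Then*

$$n^\alpha\inf_{x\in C^n}\ \sup_{[f]_\alpha\le1}|R_x(f)|\longrightarrow\infty .$$

## 3 Application to $C=[0,1]^d$ and $\mu=d\omega$

Here $\tilde g=g=1$. Theorem 1 therefore applies to the tuples considered in [11], namely the minimizers of the potential of the Kohonen algorithm with 0 neighbour.

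**Corollary 4.** *For these minimizers, the error on $f(\omega)=|\omega|^2$ has exact order $n^{-2/d}$. For each $\varepsilon>0$, moving at most $\varepsilon n$ of their components gives tuples whose error is $O(n^{-\alpha/d})$ for every $\alpha>0$ and every $f\in C^\alpha$.*

*Proof.* Each component of a minimizer is the barycentre of its cell. Hence $R_{x^*}(|\cdot|^2)=-\min E_n^{2,1}$, and Zador's theorem, recalled in (6) below, gives the first claim. The second is Theorem 1. ∎

The first step of the correction is visible for $d=1$. Take equally spaced nodes with spacing $\Delta$, and leave a gap $\tau=O(\Delta)$ at each end. For smooth $f$, the Euler–Maclaurin formula gives

$$R_x(f)=\Big(\frac{\Delta^2}{12}-\frac{\tau^2}2\Big)\big(f'(1)-f'(0)\big)+O(\Delta^3).$$

The minimizer has $\tau=\Delta/2$, whereas the leading term disappears for $\tau=\Delta/\sqrt6$. We shall arrange a similar balance between interior and boundary in general. Small local deformations of the cells will then cancel the remaining error to all orders.

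## 4 Where the error comes from: the cells and the boundary

Put $h=n^{-1/d}$. Let $\pi_x(\omega)$ be the node nearest to $\omega$, which is unique for almost every $\omega$, and set

$$z_x=\omega-\pi_x(\omega),\qquad S_x=z_xz_x^{T}.$$

We write $M:M'$ for the scalar product of matrices, $\sigma$ for surface measure on $\partial C$, and $\nu$ for the outer normal. We also set

$$C[t]=\{\omega\in C:\operatorname{dist}(\omega,\partial C)\ge t\},\qquad N(v)=\int_C\big(|\nabla v|+|\nabla^2v|\big).$$

The constants $K$ and $c>0$, and those implicit in $O(\cdot)$, depend only on $C$ and the densities involved. They may change from line to line.

In a ball of fixed radius about any boundary point, $C$ is the epigraph of a convex $K$-Lipschitz function in suitable orthonormal coordinates. Consequently, for $\omega\in\partial C$, $a\in\mathbb R^d$ and small $t\le H$,

$$cH^{d-1}\le\sigma(B(\omega,H))\le KH^{d-1},\qquad |(C\setminus C[t])\cap B(a,H)|\le KtH^{d-1}.$$

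Also $|C\cap B(a,t)|\ge ct^d$ for $a\in C$ and $t\le\operatorname{diam}C$. We use the Sobolev, Poincaré, Rellich and trace theorems for Lipschitz domains without further comment.

### 4.1 The second order term

Define the matrix-valued operator

$$Av=g\nabla^2v+\operatorname{div}(g\nabla v)\,I .$$

For smooth $v$, Taylor's formula gives

$$v(\pi_x\omega)-v(\omega)=-z_x\cdot\nabla v+\tfrac12S_x:\nabla^2v+O\Big(|z_x|^3\sup_{[\omega,\pi_x\omega]}|\nabla^3v|\Big).$$

The function $|z_x|^2$ is Lipschitz, with gradient $2z_x$ almost everywhere. Integrating the first term by parts against $g$, we obtain, for every tuple $x$,

$$2R_x(v)=\int_CS_x:Av-\int_{\partial C}|z_x|^2g\,\partial_\nu v\,d\sigma+O\Big(\int_C|z_x|^3\sup_{[\omega,\pi_x\omega]}|\nabla^3v|\,d\omega\Big).\tag{4}$$

This does not use the positivity of $g$. When $g>0$, we also have

$$\operatorname{tr}Av=(d+1)\,g^{\frac1{d+1}}\operatorname{div}\big(g^{\frac d{d+1}}\nabla v\big).\tag{5}$$

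Let $\gamma$ be a positive continuous probability density on a convex body. Zador's theorem [5, Theorem 6.2] provides a constant $J=J(d)\in(0,\infty)$ such that

$$n^{2/d}\min E_n^{2,\gamma}\longrightarrow JZ^{1+2/d},\qquad Z=\int\gamma^{\frac d{d+2}}.\tag{6}$$

Set

$$s_\gamma=\frac Jd\,Z^{2/d}\gamma^{-\frac2{d+2}}.$$

The limit in (6) equals $d\int\gamma s_\gamma$. From now on, $s=s_{\tilde g}$. This function is proportional to $g^{-1/(d+1)}$, so (5) gives

$$\int_Cs\operatorname{tr}Av=(d+1)\int_{\partial C}sg\,\partial_\nu v\,d\sigma.\tag{7}$$

### 4.2 The shape of the minimal tessellations

The first lemma is known (see [7]). We include its short proof.

**Lemma 5.** *Let $n\ge2$ and $x^*\in\operatorname{argmin}E_n^{2,\tilde g}$. Then $|z_{x^*}|\le Kh$ on $C$, and $|x_i^*-x_j^*|\ge ch$ for $i\ne j$.*

*Proof.* Let $\rho=\max|z_{x^*}|$, attained at $a$. Let $p_i$ be the $\tilde g$-mass of the $i$-th cell, and $\delta_i$ the distance from $x_i^*$ to the other components.

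If $p_i>0$, then $x_i^*$ is the barycentre of its cell. Deleting $x_i^*$ therefore increases the potential by at most $p_i\delta_i^2$. Reinserting it at $a$ saves at least $c\rho^{d+2}$ on $C\cap B(a,\rho/4)$. By minimality,

$$c\rho^{d+2}\le p_i\delta_i^2\quad\text{for every }i.$$

The open balls $B(x_i^*,\delta_i/2)$ are disjoint, so $\sum_i(p_i+\delta_i^d)\le K$. An index with $p_i+\delta_i^d\le K/n$ gives $\rho\le Kh$. Finally, $p_i\le K\rho^d$ and $\rho\ge ch$, whence $\delta_i\ge ch$. ∎

The next lemma adapts the argument by linear deformation that Zamir and Feder [14] used for optimal lattices.

**Lemma 6.** *Let $\gamma$ be a positive continuous probability density on $C$, and let $\zeta>0$. There are $\delta>0$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $n$ is large enough, then every $x$ with $E_n^{2,\gamma}(x)\le(1+\delta)\min E_n^{2,\gamma}$ admits a grid of cubes $Q$ of side $\ell h$ such that*

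$$\sum_{Q\subset C}\Big|\int_Q\big(h^{-2}S_x-s_\gamma I\big)\Big|\le\zeta .$$

*Proof.* For any parallelepiped $U$ and any set $Y$ of $k$ points,

$$\frac1{|U|}\int_U\operatorname{dist}(\cdot,Y)^2\ge J\,(|U|/k)^{2/d}.\tag{8}$$

Indeed, tile $U$ by $j^d$ reduced copies, each carrying a reduced copy of $Y$, and let $j\to\infty$ in (6).

Put $\rho=\ell^{(d+1)/(d+2)}$. Let $k_Q$ count the nodes in the cube concentric with $Q$ of side $(\ell+2\rho)h$. Averaging over translations gives a grid with

$$\sum_Qk_Q\le n(1+2\rho/\ell)^d.$$

For $Q\subset C$ with centre $a_Q$, define

$$G_Q=\frac1{h^2s_\gamma(a_Q)|Q|}\int_QS_x,\qquad w_Q=\frac{|Q|\,\gamma(a_Q)^{d/(d+2)}}Z.$$

The matrix $G_Q$ is positive definite. By continuity of $\gamma$ and (6), uniformly in $x$ and in the grid,

$$\sum w_Q=1+o(1),\qquad\sum w_Q\operatorname{tr}G_Q\le d(1+\delta)+o(1).$$

Call $Q$ *covered* if $|z_x|\le\rho h$ on $Q$. In that case at most $k_Q$ nodes serve $Q$. Apply (8) to the images of $Q$ and of these nodes under the unimodular matrix $(\det G_Q)^{1/(2d)}G_Q^{-1/2}$. This gives

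$$d\,h^2s_\gamma(a_Q)(\det G_Q)^{1/d}\ge J(|Q|/k_Q)^{2/d},$$

that is, $k_Q\ge nw_Q(\det G_Q)^{-1/2}$.

If $Q$ is not covered, then $|z_x|\ge\rho h/2$ on a part of $Q$ of volume at least $c(\rho h)^d$. Hence $\operatorname{tr}G_Q\ge c\rho^{d+2}\ell^{-d}=c\ell$.

Now put

$$\Phi_Q=\operatorname{tr}G_Q-(d+2)+2(\det G_Q)^{-1/2}\,\mathbf 1_{\{Q\text{ covered}\}}.$$

The preceding inequalities yield

$$\sum w_Q\Phi_Q\le d\delta+2\big((1+2\rho/\ell)^d-1\big)+o(1).$$

By the arithmetic-geometric mean inequality, the function $\operatorname{tr}G+2(\det G)^{-1/2}-(d+2)$ is nonnegative and vanishes only at $G=I$. It tends to infinity as $\det G\to0$, and it is at least $\operatorname{tr}G-(d+2)$. So for each $\zeta'>0$ there is $K(\zeta')$ such that

$$|G_Q-I|\le\zeta'+K(\zeta')\Phi_Q$$

for covered cubes. For large $\ell$ this also holds for the other cubes, since their trace is at least $c\ell$.

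The sum in the statement is at most $K\sum w_Q|G_Q-I|+o(1)$. It remains to choose $\zeta'$, and then $\delta$ and $\ell_0$. ∎

### 4.3 Three auxiliary estimates

For a nonnegative measure $\beta$, write $\langle\beta\rangle_H=\sup_a\beta(B(a,H))$. The first estimate says that $\partial C$ is nearly flat on average in every small ball, including near corners.

**Lemma 7.** *For $\omega\in\partial C$, let $W_T(\omega)=\sup_{0\le t\le T}\big(\operatorname{dist}(\omega,C[t])-t\big)$. For small $T\le H$,*

$$0\le W_T\le KT,\qquad\langle W_T\,\sigma\rangle_H\le KT^2H^{d-2}.$$

*Proof.* If $d=1$, then $W_T=0$. Otherwise, represent $\partial C$ locally as the graph of a convex $K$-Lipschitz function $\phi$. Let $u_1,\dots,u_{d-1}$ be the horizontal coordinate vectors. Put $T'=2\sqrt d\,T$ and

$$w(\xi)=\sum_j\big(\phi(\xi+T'u_j)+\phi(\xi-T'u_j)-2\phi(\xi)\big)\le KT.$$

Let $l$ be an affine function supporting $\phi$ at $\xi$. The nonnegative convex function $\phi-l$ is at most $w(\xi)$ at the points $\xi\pm T'u_j$. It is therefore at most $w(\xi)$ on their convex hull, which contains $B(\xi,2T)$.

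Consider the ball of radius $t\le T$ that lies above the graph of $l$ and touches it at $(\xi,\phi(\xi))$. Once raised by $w(\xi)$, this ball lies in $C$. Thus $W_T(\xi,\phi(\xi))\le w(\xi)$.

The integral of the $j$-th second difference along any segment parallel to $u_j$ telescopes, and is at most $KT^2$. Integrating over a cube of side $2H$ completes the proof. ∎

Let $\mathcal B$ be the set of 1-Lipschitz functions $b$ on $\partial C$ with $|b|\le\min s$. It is convex, symmetric and compact for the uniform norm.

**Lemma 8.** *For $v\in C^\infty(C)$,*

$$N(v)\le K\Big(\|Av\|_{L^1(C)}+\sup_{b\in\mathcal B}\int_{\partial C}bg\,\partial_\nu v\,d\sigma\Big).$$

*Proof.* The map $M\mapsto M+(\operatorname{tr}M)I$ is invertible, so

$$|\nabla^2v|\le K(|Av|+|\nabla v|)\quad\text{a.e.}\tag{9}$$

Suppose the lemma fails. Then there are functions $v_j$ of mean zero, with $N(v_j)=1$, for which the right-hand side tends to zero. A subsequence converges in $W^{1,1}$. By (9), applied to differences, it converges in $W^{2,1}$.

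The limit $v$ satisfies $N(v)=1$ and $Av=0$. By continuity of the trace, $g\,\partial_\nu v$ is orthogonal to all Lipschitz functions on $\partial C$, so $\partial_\nu v=0$. Repeated use of (9) and of the Sobolev embedding gives $v\in W^{2,\infty}$. Then (5) and Green's formula give $\int_C g^{d/(d+1)}|\nabla v|^2=0$, a contradiction. ∎

Stein's theorem [13, Chapter VI, Theorem 5] provides a single linear extension operator $\mathcal E$ that is bounded from $W^{k,p}(\operatorname{int}C)$ to $W^{k,p}(\mathbb R^d)$ for all $k\ge0$ and $1\le p\le\infty$. Fix a Schwartz function $\varphi$ of integral one whose other moments all vanish, and put $\varphi_H=H^{-d}\varphi(\cdot/H)$. For $v\in C^\infty(C)$ with mean value $v_C$, define

$$v_H=v_C+\varphi_H*\mathcal E(v-v_C),\qquad v^\sharp(\omega)=\sup_{B(\omega,H)}\big(|\nabla v_H|+|\nabla^2v_H|+H|\nabla^3v_H|\big).$$

**Lemma 9.** *Let $H$ be small and let $\beta$ be a nonnegative measure on $C$. Then:*

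*(a) $\int v^\sharp\,d\beta\le KH^{-d}\langle\beta\rangle_H\,N(v)$;*

*(b) if $\beta$ is carried by $\partial C$, then $\int|\nabla v_H|\,d\beta\le KH^{1-d}\langle\beta\rangle_H\,N(v)$;*

*(c) $\|v-v_H\|_{L^\infty(C)}+H^2N(v-v_H)\le K(k)H^k\|v\|_{W^{k,\infty}}$ for every integer $k\ge2$.*

*Proof.* Let $w=\mathcal E(v-v_C)$, so that $\|w\|_{W^{2,1}}\le KN(v)$. Put $\psi(y)=(1+|y|)^{-d-1}$ and $\psi_H=H^{-d}\psi(\cdot/H)$. Letting the third derivative fall on $\varphi_H$, we get

$$v^\sharp\le K\,\psi_H*\big(|\nabla w|+|\nabla^2w|\big).$$

Since $\psi_H*\beta\le KH^{-d}\langle\beta\rangle_H$, this proves (a).

Let $F=\psi_H*|\nabla w|$. Then $|\nabla v_H(\omega)|\le KF(y)$ whenever $|y-\omega|\le H$. Average over $y\in\partial C\cap B(\omega,H)$ and integrate against $\beta$:

$$\int|\nabla v_H|\,d\beta\le KH^{1-d}\langle\beta\rangle_H\int_{\partial C}F\,d\sigma.$$

The last integral is at most $K\|F\|_{W^{1,1}}\le KN(v)$, which proves (b).

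Part (c) follows from Taylor's formula for $w$, $\nabla w$ and $\nabla^2w$, together with the vanishing moments of $\varphi$. ∎

## 5 How to reach the corrected tessellation: a fixed point

We now prove Theorem 1. The plan of producing an error of prescribed sign on each test function, and then cancelling all the errors by a topological argument, comes from [2]. There the nodes are moved along the gradient of the test function. Here the weights move with the nodes, and (4) shows that the quantities to control are $S_x$ in the interior and $|z_x|^2$ on the boundary.

Let $m=d(d+1)/2$. Fix unit vectors $e_1,\dots,e_m$ such that the matrices $e_ke_k^T$ form a basis of the symmetric matrices. The parameters are chosen in the following order:

1. a large integer $q\ge m$, depending on $\varepsilon$;
2. $\eta=c_1q^{-d}$, where $c_1>0$ is small and depends only on $C$ and $g$;
3. a large $\ell\ge1/\eta$, admissible in Lemma 6 for $\gamma=\tilde g$ and $\zeta=\eta^2$;
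4. a large $n$.

The constants $K$, $c$ and $O(\cdot)$ below are independent of all these choices. Put

$$H=q\ell h/\eta.$$

All the thresholds on $n$ will be independent of $x^*$. For smaller $n$ we take $x=x^*$, and we choose every $n_\alpha$ beyond these thresholds.

### 5.1 A continuous family of tuples

Take the grid that Lemma 6 associates with $x^*$. Call a cube $Q\subset C$ *bad* if the mean of $h^{-2}S_{x^*}-sI$ on $Q$ has norm greater than $\eta$. The bad cubes have total volume at most $\eta$.

By Lemma 5, for large $\ell$ the interior of each cube in $C$ contains between $c_0\ell^d$ and $K\ell^d$ components of $x^*$, where $c_0=c_0(C,g)>0$. Fix $\Lambda=\Lambda(C,g)\ge1$ such that

$$\Lambda\min s\ge2,\qquad\Big(3\sqrt{d/(\Lambda\min s)}\Big)^d\le c_0/2,$$

and put

$$\kappa=1+(\Lambda-1)mq^{-d}\in[1,\Lambda].$$

Group the grid into cubic blocks of $q^d$ cubes. Retain the blocks $P$ contained in $C[\ell h]$, and call their union $\Omega$. Thus

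$$C\setminus\Omega\subset C\setminus C[K\eta H].\tag{10}$$

In each retained block choose $m$ distinct *control cubes* $Q_{P,1},\dots,Q_{P,m}$.

**Refilling a cube.** Let $a\in[\min s,\Lambda\max s]$, let $|t|\le a/2$, and let $e$ be a unit vector, completed once and for all to an orthonormal basis. Consider the rectangular lattice, with origin at the centre $a_Q$ of $Q$, whose step is $h\sqrt{12(a+t)}$ along $e$ and $h\sqrt{12a}$ along the other basis vectors. On each of its Voronoï cells, the mean of $h^{-2}S$ is

$$aI+t\,ee^T.$$

To *refill $Q$ with parameters $(a,t,e)$*, delete the components of $x^*$ in the interior of $Q$. Then insert the projections onto $Q$ of the lattice points whose integer coordinates are all at most $\ell\sqrt{d/a}$ in absolute value.

For large $\ell$, these lattice points include all those whose cells meet $Q$. Hence every point of $Q$ is within $Kh$ of an inserted node, and in the interior of $Q$ the inserted nodes are exactly the lattice points. The inserted nodes depend continuously on $t$. Their number, counted with repetitions, does not depend on $t$ and is at most $(3\ell\sqrt{d/a})^d$.

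**The tuple $x(\theta)$.** Let $\Theta$ be the compact convex set of pairs $\theta=(t,b)$, where $t=(t_{P,k})$ has entries in $[-1,1]$ and $b\in\mathcal B$. On $\partial C$ define

$$\tau=h\sqrt{(d+1)\kappa s+b},$$

and let $T=h\sqrt{(d+2)\Lambda\max s}$. Then $ch\le\tau\le T<\ell h$, and $\tau$ is $Kh$-Lipschitz. Fix an $\eta h$-net $Y$ of $\partial C$ with at most $K(\eta h)^{1-d}$ points.

Starting from $x^*$, perform the following operations.

- Refill each control cube $Q=Q_{P,k}$ with parameters $(\Lambda s(a_Q),t_{P,k},e_k)$.
- Refill each of the other bad cubes $Q\subset\Omega$ with parameters $(s(a_Q),0,e_1)$.
- Delete the components outside $C[T]$. For each $y\in Y$, insert the projection of $y$ onto the convex set $C[\tau(y)]$. We call these the *boundary nodes*.

By the choice of $\Lambda$, the first operation deletes at least $cq^{-d}n$ more nodes than it inserts. The other two insert at most $K\eta n+o(n)$ nodes. For small $c_1$ and large $n$, there are therefore fewer insertions than deletions. Assign the freed indices to the inserted nodes in a fixed way, and let the remaining indices repeat one node.

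This defines $x(\theta)\in C^n$. The map $\theta\mapsto x(\theta)$ is continuous, because $C[t]$ varies continuously in the Hausdorff metric for small $t$. By dominated convergence, $\theta\mapsto R_{x(\theta)}(f)$ is continuous for every continuous $f$.

**Lemma 10.** *Uniformly in $\theta$, the tuple $x=x(\theta)$ satisfies $|z_x|\le Kh$ on $C$. For each retained block $P$,*

$$\frac1{|P|}\int_P\big(h^{-2}S_x-\kappa sI\big)=q^{-d}\sum_kt_{P,k}\,e_ke_k^T+O(\eta).\tag{11}$$

*Moreover, the measure $\beta=h^{-2}\big||z_x|^2-\tau^2\big|\,\sigma$ satisfies*

$$\langle\beta\rangle_H\le K\eta H^{d-1}.\tag{12}$$

*Proof.* Every deleted component is within $Kh$ of an inserted node. Near the boundary this uses the bound $W_T\le KT$. Lemma 5 then gives $|z_x|\le Kh$.

Let $Q\subset\Omega$ be a grid cube. It contains no boundary node. At points of $Q$ farther than $Kh$ from $\partial Q$, the nearest node is the nearest lattice point if $Q$ was refilled, and the nearest component of $x^*$ otherwise. The remaining points occupy a fraction $O(1/\ell)=O(\eta)$ of $Q$, and so do the lattice cells cut by $\partial Q$.

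The mean of $h^{-2}S_x$ is therefore $\Lambda s(a_Q)I+t_{P,k}e_ke_k^T+O(\eta)$ on $Q=Q_{P,k}$, and $s(a_Q)I+O(\eta)$ on the other cubes. Since $s$ varies by $O(\eta)$ on a block, (11) follows.

Now let $\omega\in\partial C$. A node that is not a boundary node lies in $C[T]$, and so is at distance at least $\tau(\omega)$ from $\omega$. A boundary node within $Kh$ of $\omega$ comes from some $y$ with $|y-\omega|\le Kh$, and lies in $C[\tau(y)]$. Hence

$$|z_x(\omega)|\ge\tau(\omega)-Kh^2.$$

Choosing $y\in Y$ within $\eta h$ of $\omega$ gives

$$|z_x(\omega)|\le2\eta h+\operatorname{dist}(\omega,C[\tau(y)])\le\tau(\omega)+2\eta h+Kh^2+W_T(\omega).$$

For large $n$ it follows that $\beta\le K(\eta+W_T/h)\,\sigma$. Lemma 7 and the inequality $h\le\eta H$ give (12). ∎

**Proof of Theorem 1(i).** At most $K(q^{-d}+\eta)n+o(n)$ components were deleted. By (10), (11) and the bound on $|z_x|$,

$$h^{-2}E_n^{2,\tilde g}(x(\theta))=d\int_C\tilde gs+O(q^{-d}+\eta)+o(1).$$

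In view of (6), assertion (i) holds for every $\theta$ once $q$, and then $n$, are large enough.

### 5.2 The error is almost linear in the parameter

For $v\in C^\infty(C)$, put

$$L_\theta(v)=q^{-d}\sum_{P,k}t_{P,k}\int_Pe_k^T(Av)e_k-\int_{\partial C}bg\,\partial_\nu v\,d\sigma.$$

This expression is linear and continuous in $\theta$, and $|L_\theta(v)|\le KN(v)$. Define two seminorms:

$$F(v)=h^2\sup_{\theta\in\Theta}L_\theta(v),\qquad D(v)=\|v-v_H\|_{L^\infty(C)}+h^2N(v-v_H).$$

**Lemma 11.** *For every $\theta\in\Theta$ and $v\in C^\infty(C)$,*

$$\big|h^2L_\theta(v)-2R_{x(\theta)}(v)\big|\le K\eta h^2N(v)+KD(v),\tag{13}$$

$$cq^{-d}h^2N(v)\le F(v)+K\eta h^2N(v)+KD(v).\tag{14}$$

*Proof.* Put $u=v_H$. Lemma 9(a) gives $N(u)\le\int_Cv^\sharp\le KN(v)$. For a function $M$ on $C$, let $\overline M$ equal the mean of $M$ on each retained block, and zero outside $\Omega$. We first show that

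$$\|Au-\overline{Au}\|_{L^1(C)}\le K\eta N(v).\tag{15}$$

The contribution of $C\setminus\Omega$ satisfies this bound by (10) and Lemma 9(a).

A block $P$ has diameter $\sqrt d\,\eta H\le H$. In the expression

$$Au=g(\nabla^2u+\Delta u\,I)+(\nabla g\cdot\nabla u)I,$$

replace $\nabla g$ by its mean on $P$, and evaluate the other factors at the centre of $P$. The resulting constant matrix differs from $Au$ on $P$ by at most

$$K\eta\,v^\sharp+K|\nabla g-\overline{\nabla g}|\,|\nabla u|.$$

The $L^1(P)$ distance from $Au$ to its mean is at most twice its distance to any constant. Summing over the blocks, the contribution of $\Omega$ is at most

$$K\eta N(v)+K\|\nabla g-\overline{\nabla g}\|_{L^d(\Omega)}\,\|\nabla u\|_{L^{d/(d-1)}(C)},$$

with $d/(d-1)=\infty$ if $d=1$. The last factor is at most $KN(u)$ by Sobolev's inequality. The preceding factor tends to zero as $n\to\infty$, uniformly in the position of the grid, as one sees by approximating $\nabla g$ in $L^d$ by continuous functions. This proves (15) for large $n$.

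Subtract $\kappa$ times (7) from (4) divided by $h^2$. With $x=x(\theta)$, we obtain

$$2h^{-2}R_x(u)=\int_C\big(h^{-2}S_x-\kappa sI\big):Au-\int_{\partial C}\Big(b+\frac{|z_x|^2-\tau^2}{h^2}\Big)g\,\partial_\nu u\,d\sigma+O\Big(\frac hH\int_Cv^\sharp\Big).$$

The matrix $h^{-2}S_x-\kappa sI$ is bounded by $K$. In the first integral we may thus replace $Au$ by $\overline{Au}$, using (15), and then apply (11). In the second integral we use (12) and Lemma 9(b). The result is

$$2h^{-2}R_x(u)=L_\theta(u)+O(\eta N(v)).$$

Since $|R_x(v-u)|\le2\|v-u\|_\infty$ and $|L_\theta(v-u)|\le KN(v-u)$, this proves (13).

For (14), recall that the matrices $e_ke_k^T$ form a basis and that $\mathcal B$ is symmetric. Therefore

$$h^{-2}F(v)\ge cq^{-d}\Big(\|\overline{Av}\|_{L^1}+\sup_{b\in\mathcal B}\int_{\partial C}bg\,\partial_\nu v\,d\sigma\Big).$$

By (15), $\|Av-\overline{Av}\|_{L^1}\le K\eta N(v)+KN(v-u)$. Lemma 8 now gives (14). ∎

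### 5.3 The fixed point

From here on, constants with a subscript may also depend on $\varepsilon$. Since $H/h$ does not depend on $n$, Lemma 9(c) gives

$$D(v)\le M_kh^k\|v\|_{W^{k,\infty}},\qquad k\ge2.\tag{16}$$

Let $\Pi_r$ be the orthogonal projection of $L^2(C)$ onto the polynomials of degree at most $r$. It is bounded from $L^1$ to $W^{r+2,\infty}$, and $D$ vanishes on constants. By (16) and Poincaré's inequality,

$$D(\Pi_rv)=D\big(\Pi_r(v-v_C)\big)\le M_r'h^{r+2}N(v).$$

Choose $r=r(n)\ge2$ tending to infinity so slowly that $M_r'h\le1$. Then

$$D(\Pi_rv)\le h^{r+1}N(v).\tag{17}$$

Put $D'(v)=D(v-\Pi_rv)$. For large $n$, (17) gives $D(v)\le D'(v)+\eta h^2N(v)$.

Let $\Xi_\theta=h^2L_\theta-2R_{x(\theta)}$, and add (13) to (14). Since $\eta=c_1q^{-d}$ with $c_1$ small, the left side of (14) absorbs all the terms $K\eta h^2N(v)$. For a fixed constant $K_0$, we obtain

$$|\Xi_\theta(v)|\le F(v)+K_0D'(v)\qquad(\theta\in\Theta,\ v\in C^\infty(C)).\tag{18}$$

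Define

$$\Gamma(\theta)=\big\{\theta'\in\Theta:\ |\Xi_\theta(v)-h^2L_{\theta'}(v)|\le K_0D'(v)\ \text{ for all }v\in C^\infty(C)\big\}.$$

These sets are convex. The graph of $\Gamma$ is closed, by the continuity established in §5.1.

They are also nonempty. Regard $\Xi_\theta$ as a linear form on the diagonal of $C^\infty(C)\times C^\infty(C)$, and extend it by the Hahn–Banach theorem under the seminorm $F(v)+K_0D'(v')$. This is possible by (18), and it gives

$$\Xi_\theta=\Xi'+\Xi'',\qquad|\Xi'|\le F,\qquad|\Xi''|\le K_0D'.$$

The set $\{h^2L_{\theta'}:\theta'\in\Theta\}$ is convex and compact for pointwise convergence, and its support function is $F$. By the separation theorem it contains $\Xi'$. The corresponding $\theta'$ belongs to $\Gamma(\theta)$.

We now use the Kakutani–Fan–Glicksberg theorem [4]: a correspondence from a nonempty compact convex subset of a Banach space to itself, with closed graph and nonempty convex values, has a fixed point. Take $\theta\in\Gamma(\theta)$ and set $x=x(\theta)$. Then

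$$2|R_x(v)|\le K_0\,D(v-\Pi_rv)\qquad\text{for all }v\in C^\infty(C).\tag{19}$$

**Proof of Theorem 1(ii).** By (19), the formula is exact on polynomials of degree at most $r$. By (16), (17) and (19), for $2\le k\le r+1$ the error on $v$ is at most a constant times $h^k\|v\|_{W^{k,\infty}}$. Subtracting from $v$ a Taylor polynomial of degree $k-1$ gives

$$|R_x(v)|\le M_k''h^k\|\nabla^kv\|_\infty,\qquad 2\le k\le r+1.\tag{20}$$

Let $f\in C^\alpha$, $p=\lceil\alpha\rceil-1$ and $k=\max(2,p+1)$. Choose $n_\alpha$ so that $r(n)+1\ge k$ for $n\ge n_\alpha$.

Take a maximal $h$-separated family $(a_j)$ in the interior of $C$. Take a smooth partition of unity $(\chi_j)$ on $C$, subordinate to the balls $B(a_j,3h)$, with $|\nabla^l\chi_j|\le K(l)h^{-l}$. Let $T_j$ be the Taylor polynomial of $f$ of degree $p$ at $a_j$, and put $v=\sum_j\chi_jT_j$.

Taylor's formula gives $\|f-v\|_\infty\le K_\alpha[f]_\alpha h^\alpha$. At points of $C$ lying in the supports of both $\chi_i$ and $\chi_j$, it also gives

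$$|\nabla^l(T_j-T_i)|\le K_\alpha[f]_\alpha h^{\alpha-l},\qquad 0\le l\le k.$$

Writing $v=T_i+\sum_j\chi_j(T_j-T_i)$, and using $\nabla^kT_i=0$, we deduce that $\|\nabla^kv\|_\infty\le K_\alpha[f]_\alpha h^{\alpha-k}$. Finally,

$$|R_x(f)|\le2\|f-v\|_\infty+|R_x(v)|,$$

and (20) yields (3). ∎

## 6 Why the density matters: the remaining proofs

**Proof of Theorem 2.** (a) Apply Theorem 1 with $\varepsilon=1/j(n)$. Let $j(n)\to\infty$ so slowly that, for large $n$, the corresponding constants satisfy $n_k\le n$ and $K_k\le n$ for all integers $k\le j(n)$. The resulting sequence is asymptotically optimal. For each $k$, its error is eventually at most $[f]_k\,n^{1-k/d}$.

(b) Write $x=x^{(n)}$. We claim that $h^{-2}S_x\to s_\gamma I$ weakly in $L^1(C)$.

Add to $x$ a $\rho h$-net of $C$, which has at most $K\rho^{-d}n$ points for large $n$. The potential decreases by at least $\int\gamma\,(|z_x|^2-\rho^2h^2)_+$. By (6) and asymptotic optimality,

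$$\limsup_n\int_C\big(h^{-2}|z_x|^2-\rho^2\big)_+\le K\rho^{-d}.$$

The functions $h^{-2}S_x$ are therefore uniformly integrable. The cubes in Lemma 6 have diameters tending to zero and exhaust $C$ in measure. Since $\zeta$ is arbitrary, that lemma gives convergence to $s_\gamma I$ against continuous test functions. Uniform integrability extends this to bounded test functions, which proves the claim.

Also, $\max|z_x|^{d+2}\le KE_n^{2,\gamma}(x)\to0$, so the remainder in (4) is $o(h^2)$. Put $u=s_\gamma g^{1/(d+1)}$, which is Lipschitz. For smooth $f$ with $\partial_\nu f=0$, (4) and (5) give

$$0=\lim_n2h^{-2}R_x(f)=\int_Cs_\gamma\operatorname{tr}Af=-(d+1)\int_Cg^{\frac d{d+1}}\,\nabla u\cdot\nabla f.$$

On a box or a smooth domain, the Neumann eigenfunctions of the Laplacian are smooth up to the boundary and span a dense subspace of $W^{1,2}$. We may thus take $f=u$ in the last integral, and conclude that $u$ is constant. Hence $\gamma^{2/(d+2)}$ is proportional to $g^{1/(d+1)}$, that is, $\gamma=\tilde g$. ∎

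**Proof of Proposition 3.** Here $h=1/n$. Suppose that, for infinitely many $n$, some tuple $x$ satisfies

$$|R_x(f)|\le K[f]_{30}\,h^{30}\qquad\text{for all }f\in C^{30}.$$

A bump on an interval of length $\lambda$ that contains no node gives $c\lambda^{32}\le Kh^{30}$. Hence $\Delta:=\max|z_x|\le Kh^{15/16}$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $t=h^{1/2}$, and define $f$ by

$$f'(\omega)=\omega^{-1/2}\phi(\omega),\qquad\phi(\omega)=\chi(\omega/t)-\chi(4\omega).$$

For large $n$, the derivative $f'$ vanishes near both endpoints, $\Delta\le t/2$, and

$$Af=4\omega f''+2f'=4\sqrt\omega\,\phi',\qquad|f^{(k)}(\omega)|\le K_k(\omega+t)^{1/2-k}\quad(k\ge1).$$

In the first integral of (4), the interval $[t,2t]$ contributes at most $K\Delta^2t^{1/2}$. The interval $[1/4,1/2]$ contributes at most $-ch^2$, because $\int|z_x|^2\ge ch^2$ on any fixed interval. Including the remainder, we get

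$$2R_x(f)\le-ch^2+K\Delta^2t^{1/2}+K\Delta^3t^{-3/2}\le-ch^2+Kh^{17/8}+Kh^{33/16}.$$

Thus $|R_x(f)|\ge ch^2$ for large $n$. But the assumed bound gives $|R_x(f)|\le Kt^{-30}h^{30}=Kh^{15}$, a contradiction. ∎

To conclude, we return to the comparison with the Monte Carlo method made in [11]. It requires $d\le2\alpha$, and so was limited to $d\le4$. For positive Lipschitz densities, Theorem 1 shows that the Voronoï formula is asymptotically faster than $n^{-1/2}$ in every dimension, as soon as $\alpha>d/2$. This is an existence statement: we have not estimated how the constants depend on $d$, $\alpha$ and $\varepsilon$, nor given an algorithm that finds the fixed point.
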